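\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{construction}[theorem]{Construction}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{The Optimal Rate of Linear Codes for List Decoding a Fixed-Length Burst of Insertions/Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal asymptotic rate of linear codes that can be list decoded, with fixed list size $L$, from one burst of exactly $t=\lceil\delta n\rceil$ insertions or deletions. Over every finite field and for every $0<\delta<1$ it equals $\min\{1-\delta,\frac{L-(L-1)\delta}{L+1}\}$. This exceeds the generalized half-Singleton bound $\frac{L}{L+1}(1-\delta)$ for unrestricted errors. The gain comes from periodic codewords: among codes with no nonconstant $t$-periodic codeword, the optimal rate for a burst is exactly $\frac{L}{L+1}(1-\delta)$. These rates are achieved by a probabilistic argument. For a single insertion or deletion we give explicit codes showing that, for $q\ge3$ and $1\le k\le n-2$, the smallest list size of an $[n,k]_q$ code is exactly $\lceil k/(n-k)\rceil$. For binary codes we determine it to within one.
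\end{abstract}

\section{Introduction}
Insertion/deletion (\emph{insdel}) errors shift every symbol that follows them, and they are a basic obstacle in DNA-based data storage \cite{heckel}. A well-studied special case is a \emph{burst}, in which $t$ consecutive symbols are deleted or inserted at an unknown position. For substitutions, the redundancy needed to correct a burst is bounded by the Reiger bound, which Roth and Vontobel \cite{roth} generalized to list decoding. For insdel errors, linearity itself costs a constant fraction of the rate. We ask how large this cost is when the errors form a single burst and the decoder may output $L$ candidates.

\subsection{Unique decoding of insdel errors and bursts}
Codes for bursts of deletions go back to Levenshtein \cite{lev}. For fixed $t$, non-linear codes with logarithmic redundancy are known, both for bursts of length exactly $t$ \cite{cheng14,schoeny} and for bursts of length at most $t$ \cite{schoeny,lenz}.

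A linear code that corrects even one deletion has rate at most $1/2$, and the code of all palindromes of a given even length attains this rate \cite{abdel,ji}. For a $\delta$ fraction of insdel errors, the \emph{half-Singleton bound} of Cheng, Guruswami, Haeupler and Li \cite{cghl} limits the rate to $\frac{1-\delta}{2}+o(1)$. Reed--Solomon codes attain it over large fields \cite{cst}, while stronger restrictions hold over small fields \cite{cghl,qiu}. The bound does not apply to a burst of length exactly $t$. Such a burst removes one symbol from each residue class of coordinates modulo $t$ \cite{cheng14,schoeny}, so interleaving $t$ palindromic codes gives rate $1/2$ whenever $2t$ divides $n$.

\subsection{List decoding with linear codes}
List decoding allows linear codes to pass rate $1/2$. Random linear codes were analyzed in \cite{ltx,lgf}, explicit codes with growing list size were given in \cite{lgf}, and Reed--Solomon codes of fixed dimension were studied in \cite{li}.

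The closest work to ours is that of Verma, Hollanti and Tajeddine \cite{vht}. They consider an $[n,k]$ code over $\F_q$ that is list decodable from $t\le n-k$ insdel errors with list size $L$. For $q\ge3$ they prove the \emph{generalized half-Singleton bound}
\begin{equation}\label{eq:vht}
(L+1)k\le L(n-t+1),
\end{equation}
with strict inequality if the all-ones word is not in the code \cite[Corollaries 8 and 13]{vht}. They attain \eqref{eq:vht} for $t=1$ and $n-k=2$, and they give binary codes with $n-k=1$ that violate it. To our knowledge, the rate of linear codes for list decoding a burst of insdel errors has not been studied.

\textbf{Our contributions.} For one burst of length exactly $t\le n-k$ and $q\ge3$, we prove that
\begin{equation}\label{eq:main}
(L+1)k\le L(n-t+1)+\pi-1,
\end{equation}
where $\pi\le t$ is the dimension of the subcode of $t$-periodic words. For $q=2$ the right-hand side grows by $L-1$ (Theorem \ref{thm:bound}). The cases $\pi=1$ and $\pi=0$ are \eqref{eq:vht} and its strict form, so for such codes one burst already forces these bounds.

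We then show that both extremes, $\pi=0$ and $\pi=t$, give the right answer. For every field and all $t\le n$, the largest dimension of a code for one burst is
$$\min\Big\{n-t,\ \frac{Ln-(L-1)t}{L+1}\Big\}\pm O(L\log_q n+L).$$
Among codes with no nonconstant $t$-periodic codeword it is $\frac{L}{L+1}(n-t)$, up to the same error (Corollary \ref{cor:bound} and Theorem \ref{thm:exist}). The main difficulty is that a code containing all periodic words may have lists that are linearly dependent modulo these words.

Finally, for $t=1$ and $q\ge3$ we attain \eqref{eq:vht} with equality, by explicit codes, for every $L$ and every redundancy $n-k\ge2$. We also show that binary codes violate \eqref{eq:vht} at every redundancy once $L\ge n-k+2$, and we determine their optimal list size for one error to within one (Corollary \ref{cor:single}).

\section{Notation and preliminaries}
We write $[a,b]=\{a,\dots,b\}$ and $[n]=[1,n]$. The $j$th coordinate of a word $x$ is $x(j)$, and $e_j$ is the $j$th unit vector. An $[n,k]$ code $\C$ is a $k$-dimensional subspace of $\F_q^n$, and $r=n-k$ is its redundancy. We let $\C[a,b]$ be the subcode of words that vanish outside $[a,b]$.

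Throughout, $1\le t\le n$ and $L\ge1$. For a word $x$ we write $x^{(i)}$ for the word obtained by deleting the coordinates $[i,i+t-1]$.

\begin{definition}
A code $\C\subseteq\F_q^n$ is \emph{$(t,L)$-burst list decodable} if the following hold.
\begin{enumerate}
\item For every $y\in\F_q^{n-t}$, at most $L$ codewords $c$ satisfy $c^{(i)}=y$ for some $i$.
\item For every $y\in\F_q^{n+t}$, at most $L$ codewords $c$ satisfy $c=y^{(i)}$ for some $i$.
\end{enumerate}
\end{definition}

For $t=1$ this is $(1/n,L)$-list decodability in the sense of \cite{vht}. As with substitution bursts \cite{roth}, the list of a linear code can be computed in polynomial time by trying each position $i$.

\begin{definition}
The space of \emph{$t$-periodic} words is $P=\{x\in\F_q^n\mid x(j)=x(j+t)\text{ for all }j\in[n-t]\}$. For a linear code $\C$ we set $\pi(\C)=\dim(\C\cap P)$.
\end{definition}

Note that $\dim P=t$, and that $x^{(i)}$ does not depend on $i$ when $x\in P$. The next lemma follows by comparing coordinates.

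\begin{lemma}\label{lem:basic}
Let $x,z\in\F_q^n$ and $1\le i\le i'\le n-t+1$.
\begin{enumerate}
\item[(a)] We have $x^{(i)}=z^{(i')}$ if and only if $x$ and $z$ agree outside $[i,i'+t-1]$ and $z(j)=x(j+t)$ for $i\le j<i'$.
\item[(b)] Suppose $x^{(i)}=z^{(i')}=y$ and $i\le p\le i'$. If $w$ agrees with $z$ on $[1,p-1]$ and with $x$ on $[p+t,n]$, then $w^{(p)}=y$.
\end{enumerate}
\end{lemma}

Bursts of insertions and of deletions are equivalent for unique decoding \cite{schoeny}, but insertions and deletions behave differently under list decoding \cite{banerjee}. Linearity gives us the implication that we need.

\begin{lemma}\label{lem:ins}
For a linear code, the first condition in the definition of burst list decodability implies the second.
\end{lemma}
\begin{proof}
Let $c_a=y^{(i_a)}$, $0\le a\le L$, be distinct codewords, where $y\in\F_q^{n+t}$ and $i_0\le\dots\le i_L$. Then $c_a$ agrees with $c_L$ on $[1,i_a-1]$ and with $c_0$ on $[i_a,n]$. If $i_L-i_0<t$, all the $c_a$ agree outside an interval of length $t$, and the first condition fails.

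Otherwise $c_0(j)=y(j+t)=c_L(j+t)$ for $i_0\le j<i_L-t$, so $c_L^{(i_0)}=c_0^{(i_L-t)}$ by Lemma \ref{lem:basic}(a). Call this word $y'$. The codeword $c_0+c_L-c_a$ agrees with $c_0$ on $[1,i_a-1]$ and with $c_L$ on $[i_a,n]$. By Lemma \ref{lem:basic}(b), a burst of deletions at $p=\min\{i_a,i_L-t\}$ turns it into $y'$. These $L+1$ codewords are distinct, so the first condition fails again.
\end{proof}

From now on we only consider deletions.

\section{Half-Singleton bound for a burst}
As in \cite{abdel}, we start from pairs of codewords that are shifts of one another. We then add intermediate burst positions one at a time, which is the idea behind \cite[Lemma 6]{vht}. Working with the difference of the pair lets us treat long bursts and codewords of short support together.

\begin{lemma}\label{lem:chain}
Let $\C$ be an $[n,k]$ code with $t\le r$, and let $D\subseteq\C$ be a subspace. There exist a word $d\in D$, positions $j_1<\dots<j_s$ and codewords $f_a\in\C[1,j_a]$ such that
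$$f_a(j_a)=1,\qquad d-f_a\in\C[j_a-t+1,n]\qquad\text{for all }a\in[s],$$
and, with $\kappa_a=\dim\C[j_a-t+1,j_a]$,
$$\dim D\le\sum_{a=1}^s(r-t+1+\kappa_a).$$
\end{lemma}
\begin{proof}
For $j\in[n]$ let $E_j=\C[1,j]+\C[j-t+1,n]$ and $\kappa=\dim\C[j-t+1,j]$. If $j\le t$ then $E_j=\C$. Otherwise
$$\dim E_j\ge(j-r)+(n-j+t-r)-\kappa=k-(r-t+\kappa).$$
In both cases $E_j$ has codimension at most $r-t+\kappa$ in $\C$.

Set $D_1=D$. While $D_a\ne0$, choose a nonzero $w_a\in D_a$ whose last nonzero position $j_a$ is as small as possible, and set
$$D_{a+1}=\{w\in D_a\cap E_{j_a}\mid w(j_a)=0\}.$$
The positions $j_a$ strictly increase, and step $a$ lowers the dimension by at most $r-t+1+\kappa_a$. The process stops at some $D_{s+1}=0$, which gives the bound on $\dim D$.

For $b>a$ we have $w_b\in E_{j_a}$, so we can fix $w_{b,a}\in\C[1,j_a]$ with $w_b-w_{b,a}\in\C[j_a-t+1,n]$. For scalars $\lambda_b$ put
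$$d=\sum_{b=1}^s\lambda_bw_b,\qquad f_a=\sum_{b\le a}\lambda_bw_b+\sum_{b>a}\lambda_bw_{b,a}.$$
Then $f_a$ and $d-f_a$ have the required supports, and
$$f_a(j_a)=\lambda_aw_a(j_a)+\sum_{b>a}\lambda_bw_{b,a}(j_a).$$
Since $w_a(j_a)\ne0$, we can choose $\lambda_s,\dots,\lambda_1$ in this order so that every $f_a(j_a)$ equals $1$.
\end{proof}

\begin{theorem}[Half-Singleton bound for a burst]\label{thm:bound}
Let $\C$ be a $(t,L)$-burst list decodable $[n,k]$ code over $\F_q$ with $t\le n-k$. If $q\ge3$, then
$$(L+1)k\le L(n-t+1)+\pi(\C)-1\le Ln-(L-1)(t-1).$$
If $q=2$, the same holds with $L-1$ added to both upper bounds.
\end{theorem}
\begin{proof}
The pairs $(c,c')\in\C^2$ with $c^{(1)}=(c')^{(n-t+1)}$ form a space of dimension at least $2k-(n-t)$. If $c=c'$ in such a pair, then $c\in P$. Hence the differences $c'-c$ form a subspace $D\subseteq\C$ with
$$\dim D\ge2k-n+t-\pi(\C).$$
Apply Lemma \ref{lem:chain} to $D$, take a pair with $c'-c=d$, and let $y=c^{(1)}$.

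Let $f\in f_a+\C[j_a-t+1,j_a]$. The codeword $c+f$ agrees with $c'$ on $[1,j_a-t]$ and with $c$ on $[j_a+1,n]$. By Lemma \ref{lem:basic}(b) with $p=\max\{1,j_a-t+1\}$, it belongs to the list of $y$. Let $\nu_a$ be the number of such $f$ with $f(j_a)\ne0$. These words have last nonzero position $j_a$, so they are nonzero and different for different $a$. Since $c$ is also in the list, we get
$$\sum_{a=1}^s\nu_a\le L-1.$$

We have $\nu_a=1$ if $\kappa_a=0$, and $\nu_a\ge(q-1)q^{\kappa_a-1}$ otherwise. For $q\ge3$ this gives $\nu_a\ge\kappa_a+1$, and so $r-t+1+\kappa_a\le(r-t+1)\nu_a$. Therefore
$$2k-n+t-\pi(\C)\le(L-1)(r-t+1),$$
which rearranges to the first inequality. The second follows from $\pi(\C)\le t$. For $q=2$ we have $\nu_a\ge\max\{1,\kappa_a\}$, so $r-t+1+\kappa_a\le(r-t+2)\nu_a$, and the right-hand side grows by $L-1$.
\end{proof}

\begin{corollary}\label{cor:bound}
For every $q$ and $t\le n$, a $(t,L)$-burst list decodable $[n,k]$ code $\C$ satisfies
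$$k\le\min\Big\{n-t,\ \frac{L(n-t)+\pi(\C)}{L+1}\Big\}+2+\log_qL.$$
\end{corollary}
\begin{proof}
The kernel of $c\mapsto c^{(1)}$ on $\C$ has at most $L$ elements, so $k\le n-t+\log_qL$. Take a subcode of dimension $k'=\min\{k,n-t\}\ge k-\log_qL$. Theorem \ref{thm:bound} applies to it and gives $(L+1)k'\le L(n-t)+\pi(\C)+2(L-1)$.
\end{proof}

\section{Codes approaching the bound}
We choose a random code containing a prescribed space $Q$ of periodic words, in one of two settings:
$$\text{(A)}\quad Q=\{0\},\qquad\qquad\text{(B)}\quad Q=P\ \text{ and }\ n\ge3t.$$
The redundancy we aim for is
$$\ell=\Big\lfloor\frac{n+Lt-\dim Q}{L+1}\Big\rfloor\ge t.$$
By a \emph{class} we mean a residue class modulo $t$ in $[n]$. In setting (B) every class has at least $N=\lfloor n/t\rfloor\ge3$ elements, and $\ell\le n/2<(N+1)t/2\le(N-1)t$. Hence, in setting (B),
\begin{equation}\label{eq:miss}
|J\cap R|\le|R|-1\quad\text{for every class $R$ and every interval $J$ of length $\ell$.}
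\end{equation}

For a nondecreasing tuple $I=(i_0,\dots,i_s)$ of burst positions, define
$$S^I=\{(c_0,\dots,c_s)\in(\F_q^n)^{s+1}\mid c_0^{(i_0)}=\dots=c_s^{(i_s)}\}.$$
This is the analogue of the solution space of \cite{vht}, taken in the whole ambient space. Its elements are parameterized by the common word $y$ and the deleted symbols, so $\dim S^I=n+st$.

A tuple that is linearly dependent modulo $Q$ is more likely to lie in a random code. The next two lemmas show that such tuples are correspondingly rare. The first treats a relation whose coefficients have nonzero sum.

\begin{lemma}\label{lem:sumone}
Let $\lambda_0,\dots,\lambda_s\in\F_q$ be nonzero with sum $1$. The tuples in $S^I$ with $\sum_a\lambda_ac_a=0$ form a space of dimension $st$.
\end{lemma}
\begin{proof}
It suffices to show that $(c_a)\mapsto\sum_a\lambda_ac_a$ maps $S^I$ onto $\F_q^n$. Let $v$ be orthogonal to the image, and set $v(j)=0$ for $j\notin[n]$. The deleted symbols are free and $\lambda_a\ne0$, so $v$ vanishes on every interval $[i_a,i_a+t-1]$.

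Put $\alpha_j=\sum_{a:\,i_a>j}\lambda_a$. The symbol $y(j)$ sits at position $j$ of $c_a$ if $i_a>j$, and at position $j+t$ otherwise. Its coefficient gives
\begin{equation}\label{eq:alpha}
\alpha_jv(j)+(1-\alpha_j)v(j+t)=0
\end{equation}
for $j\in[n-t]$. This also holds for $j\le0$, where $\alpha_j=1$, and for $j>n-t$, where $\alpha_j=0$.

Suppose $v\ne0$, and let $p,p+t,\dots,p'$ be a maximal progression on which $v$ is nonzero. If $v(j)\ne0$ then no $i_a$ lies in $[j-t+1,j]$, so $\alpha_{j-t}=\alpha_j$. Thus $\alpha_{p-t}=\alpha_{p'}$. But \eqref{eq:alpha} gives $\alpha_{p-t}=1$ and $\alpha_{p'}=0$, a contradiction.
\end{proof}

A relation whose coefficients have sum zero is a relation among the differences $d_a=c_a-c_{a-1}$. By Lemma \ref{lem:basic}(a), $d_a$ is supported on $J_a=[i_{a-1},i_a+t-1]$.

\begin{lemma}\label{lem:sumzero}
Let $I=(i_0,\dots,i_L)$ satisfy $|J_a|\ge\ell$ for all $a\in[L]$, and let $M\subseteq\F_q^L$ be a subspace of dimension $m$. In either setting, the tuples with $\sum_a\mu_ad_a\in Q$ for all $\mu\in M$ form a subspace of codimension at least $m\ell$ in $S^I$.
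\end{lemma}
\begin{proof}
The kernel of the map $(c_a)\mapsto(d_a)$ consists of the tuples $(c,\dots,c)$ with $c(j)=c(j+t)$ for $i_0\le j<i_L$. Its image therefore has dimension $Lt+i_L-i_0=\sum_a|J_a|$. In other words, the $d_a$ range independently over all words supported on the $J_a$.

Let $g_1,\dots,g_L\in\F_q^m$ be the columns of a generator matrix of $M$, and put
$$\phi_j=\sum_ad_a(j)g_a,\qquad V_j=\operatorname{span}\{g_a\mid j\in J_a\}.$$
Then $(\phi_1,\dots,\phi_n)$ ranges over $V_1\times\dots\times V_n$. Choose $B\subseteq[L]$ such that $(g_a)_{a\in B}$ is a basis of $\F_q^m$, and choose intervals $J'_a\subseteq J_a$ of length $\ell$.

In setting (A) the condition is that every $\phi_j$ vanishes. Its codimension is $\sum_j\dim V_j\ge\sum_{a\in B}|J'_a|=m\ell$.

In setting (B) the condition is that $\phi_j$ is constant on each class $R$. With $W_R=\bigcap_{j\in R}V_j$, its codimension is
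$$\sum_R\Big(\sum_{j\in R}\dim V_j-\dim W_R\Big).$$
Fix $R$, let $w=\dim W_R$, and choose $B'\subseteq B$ of size $m-w$ such that $(g_a)_{a\in B'}$ is independent modulo $W_R$. For $j\in R$ we have $\dim V_j\ge w+|\{a\in B'\mid j\in J'_a\}|$. Hence
$$\sum_{j\in R}\dim V_j-w\ \ge\ (|R|-1)w+\sum_{a\in B'}|J'_a\cap R|\ \ge\ \sum_{a\in B}|J'_a\cap R|,$$
where the last step applies \eqref{eq:miss} to the $w$ indices in $B\setminus B'$. Summing over $R$ gives $m\ell$.
\end{proof}

We now take a union bound organized by rank, in the tradition of Zyablov and Pinsker \cite{zp}. Set
$$\Delta=\lceil(L+2)\log_qn\rceil+L+3.$$

\begin{lemma}\label{lem:random}
In either setting, let $\rho\ge\ell+\Delta$, and let $\C$ be the kernel of a linear map $\F_q^n\to\F_q^\rho$ chosen uniformly among those vanishing on $Q$. Then $\C$ fails to be $(t,L)$-burst list decodable with probability less than $1/(2n)$.
\end{lemma}
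\begin{proof}
A tuple of rank $s$ modulo $Q$ lies in $\C$ with probability $q^{-s\rho}$. Adding one word of $Q$ to all its entries changes neither its rank, nor its membership in $S^I$, nor its membership in $\C$. Put $\eta=q^{L-\Delta}\le1/(8n^{L+2})$.

No nonzero word supported on an interval of length $\ell$ lies in $Q$; in setting (B) this follows from \eqref{eq:miss}. So $\C$ contains such a word with probability at most $nq^{\ell-\rho}\le1/(8n)$. Suppose that it contains none, and that $(c_0,\dots,c_L)\in S^I$ is a tuple of distinct codewords. Then $|J_a|>\ell$ for all $a$. Moreover no $c_a$ lies in $Q$, since otherwise $c_b-c_a$ would be supported on $[i_b,i_b+t-1]$ for every $b$. Let
$$\Lambda=\Big\{\lambda\in\F_q^{L+1}\ \Big|\ \sum_a\lambda_ac_a\in Q\Big\}.$$

\emph{Case 1: some $\lambda\in\Lambda$ has sum $1$.} Choose one with minimal support, of size $s+1$. Then $s\ge1$. No nonzero element of $\Lambda$ with sum zero is supported inside this set, because subtracting a multiple of it would shrink the support of $\lambda$. Hence the corresponding $s+1$ codewords have rank exactly $s$ modulo $Q$. After subtracting $\sum_a\lambda_ac_a$ from each, they form one of the tuples counted in Lemma \ref{lem:sumone}. There are at most $n^{s+1}$ choices of positions and $q^s$ choices of coefficients. Since $\rho\ge t+\Delta$, the probability that $\C$ contains such a tuple is at most
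$$\sum_{s\ge1}n^{s+1}q^{s+st-s\rho}\le\sum_{s\ge1}n^{s+1}\eta^s\le\frac1{7n}.$$

\emph{Case 2: every $\lambda\in\Lambda$ has sum zero.} Let $m=\dim\Lambda\le L$, so that the tuple has rank $L+1-m$ modulo $Q$. Writing $\sum_a\lambda_ac_a=\sum_a\mu_ad_a$ identifies $\Lambda$ with an $m$-dimensional subspace $M\subseteq\F_q^L$. There are at most $n^{L+1}$ choices for $I$ and $q^{L(L-m)}$ choices for $M$. By Lemma \ref{lem:sumzero}, each choice admits at most
$$q^{n+Lt-\dim Q-m\ell}\le q^{(L+1-m)\ell+L}$$
tuples up to adding a common word of $Q$. The probability that $\C$ contains one of rank $L+1-m$ is therefore at most
$$n^{L+1}\sum_{m=0}^Lq^{(L+1-m)(L+\ell-\rho)}\le n^{L+1}\sum_{m=0}^L\eta^{L+1-m}\le\frac1{7n}.$$
The three probabilities add up to less than $1/(2n)$.
\end{proof}

\begin{theorem}\label{thm:exist}
Over every field $\F_q$, and for all $t\le n$ and $L\ge1$, the following linear codes of length $n$ exist.
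\begin{enumerate}
\item[(a)] A $(t,L)$-burst list decodable code of dimension at least $\min\{n-t,\frac{Ln-(L-1)t}{L+1}\}-\Delta$.
\item[(b)] A code of dimension at least $\frac{L}{L+1}(n-t)-\Delta$, with no nonzero $t$-periodic codeword, that is $(t',L)$-burst list decodable for every $t'\le t$.
\end{enumerate}
\end{theorem}
\begin{proof}
With $\rho=\ell+\Delta$, the code in Lemma \ref{lem:random} has dimension at least $\frac{L(n-t)+\dim Q}{L+1}-\Delta$.

For (b) we use setting (A). The value of $\ell$ for a burst length $t'\le t$ is at most its value for $t$, so the lemma applies to each $t'$ with the same random code. It fails for some $t'$ with probability less than $1/2$. It contains a nonzero word of $P$ with probability at most $q^{t-\rho}\le1/8$.

For (a) with $n\ge3t$ we use setting (B). If $n\le2t$, the words $(z,0^{2t-n},z)$ with $z\in\F_q^{n-t}$ are periodic, and every burst turns such a word into $z$. They form a uniquely decodable code of dimension $n-t$.

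It remains to treat $n=2t+h$ with $0<h<t$. Let $\C'$ be the code from setting (B) for length $3h$ and burst length $h$, and set
$$\C=\{(x_1,z,x_2,z,x_3)\mid x_1,x_2,x_3\in\F_q^h,\ (x_1,x_2,x_3)\in\C',\ z\in\F_q^{t-h}\}.$$
A burst deletes one symbol from each class, and every surviving symbol stays in its class. The classes $h+1,\dots,t$ of the received word reveal $z$. The classes $1,\dots,h$ contain $(x_1,x_2,x_3)$ after a burst of $h$ deletions. Hence the list has at most $L$ elements, and
$$\dim\C\ge\frac{(2L+1)h}{L+1}-\Delta+t-h=\frac{Ln-(L-1)t}{L+1}-\Delta.\qedhere$$
\end{proof}

Corollary \ref{cor:bound}, with $\pi(\C)\le t$ or $\pi(\C)\le1$, and Theorem \ref{thm:exist} give our main result.

\begin{corollary}[Optimal asymptotic rate]
Fix $q$, $L$ and $0<\delta<1$, and let $t=\lceil\delta n\rceil$. As $n\to\infty$, the largest rate of a $(t,L)$-burst list decodable linear code over $\F_q$ tends to
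$$\frac{L-(L-1)\delta}{L+1}\quad\text{if }\delta\le\tfrac12,\qquad\qquad1-\delta\quad\text{if }\delta\ge\tfrac12.$$
Among codes with no nonconstant $t$-periodic codeword it tends to $\frac{L}{L+1}(1-\delta)$.
\end{corollary}

\section{Optimal construction for a single error}
In this section $t=1$. We remove the loss $\Delta$ entirely for $q\ge3$ and $r\ge2$. The parameters below were previously attained for $L=1$ \cite{abdel,ji} and for $r=2$ \cite{vht}. As in differential VT codes \cite{nguyen}, we place the checks on the difference word $\partial c\in\F_q^{n-1}$, given by $\partial c(j)=c(j+1)-c(j)$.

\begin{construction}\label{con:q}
Let $q\ge3$, $\beta\in\F_q\setminus\{0,1\}$, $r\ge2$ and $n=(L+1)r$. For $0\le s\le r-1$ define
$$\sigma_s(u)=\sum_{a=1}^L\beta^au(ar+s),\qquad
T_s(u)=\begin{cases}0&\text{if }s=0,\\ \beta u(s)&\text{if $s\ge1$ and $r-s$ is even},\\ u(s-1)+u(s)&\text{if $s\ge1$ and $r-s$ is odd},\end{cases}$$
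where $u(0)=0$. Then
$$\C=\{c\in\F_q^n\mid T_s(\partial c)+\sigma_s(\partial c)=0\text{ for }0\le s\le r-1\}$$
is a $(1,L)$-burst list decodable $[(L+1)r,Lr]$ code.
\end{construction}
\begin{proof}
The $r$ checks end in different positions, so they are independent and $\dim\C=Lr$. For $j\in[Lr-1]$ let
$$v_j=\begin{cases}e_j-e_{j+1}-e_{j+r}&\text{if $j<r$ and $r-j$ is even},\\ \beta e_j-e_{j+r}&\text{otherwise}.\end{cases}$$
Each $v_j$ satisfies the checks, starts at $j$ and ends at $j+r$. So the $v_j$ form a basis of $\partial\C$, and an element of $\partial\C$ supported on $[a,b]$ is a combination of those with $a\le j\le b-r$. The entries of $v_j$ sum to $-1$ or to $\beta-1$.

We first show that $\C[p,p+r-1]=0$ for every $p\in[n-r+1]$. Let $d$ lie in this subcode. If $p=1$ or $p=n-r+1$, then $\partial d=0$. Otherwise $\partial d$ is a multiple of $v_{p-1}$ whose entries sum to $d(n)-d(1)=0$, and again $\partial d=0$. Thus $d$ is constant, and hence zero.

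Next let $d\in\C[p,p+r]$ be nonzero, where $p\in[Lr]$. By the previous paragraph $d(p)\ne0$, and $d$ is unique up to scaling. We claim that
\begin{equation}\label{eq:short}
\sigma_0(d)=0\quad\text{if and only if}\quad r\le p<Lr.
\end{equation}
If $r\le p<Lr$, then $\partial(\beta e_p-e_{p+r})=v_{p-1}-v_p$. So $d$ is a multiple of $\beta e_p-e_{p+r}$, on which $\sigma_0$ vanishes. If $p=Lr$, then $\sigma_0(d)=\beta^Ld(p)\ne0$. If $p<r$, write $\partial d=\xi v_{p-1}+\zeta v_p\ne0$, with $\xi=0$ when $p=1$. Then
$$\sigma_0(d)=\beta d(r)=-\beta\sum_{j\ge r}\partial d(j)=\beta(\xi+\zeta).$$
This is nonzero if $p=1$. If $p>1$, the entries of $\partial d$ sum to zero, while $v_{p-1}$ and $v_p$ have different sums. So $\xi+\zeta=0$ would force $\xi=\zeta=0$. This proves \eqref{eq:short}.

Now suppose that distinct codewords satisfy $c_0^{(i_0)}=\dots=c_L^{(i_L)}$ with $i_0\le\dots\le i_L$. The nonzero codeword $d_a=c_a-c_{a-1}$ is supported on $[i_{a-1},i_a]$, so $i_a-i_{a-1}\ge r$. Write $i=i_0$, $u=\partial c_0$ and $u'=\partial c_L$. If $u(i)=0$ we may increase $i_0$ by one, so we assume $u(i)\ne0$. By Lemma \ref{lem:basic}(a),
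\begin{equation}\label{eq:shift}
c_L(j)=c_0(j)\ \text{ for }j<i,\qquad c_L(j)=c_0(j+1)\ \text{ for }i\le j<i_L.
\end{equation}

\emph{Case 1: $i_L>i+Lr$.} Then $i\le r-1$. By \eqref{eq:shift} we have $u'(j)=u(j+1)$ for $i\le j\le Lr+i-1$. Hence $\sigma_s(u')=\sigma_{s+1}(u)$, and the checks give
$$T_s(u')=T_{s+1}(u)\qquad\text{for }0\le s\le i-1.$$
For $s\le i-2$ we have $T_s(u')=T_s(u)$, since $u$ and $u'$ agree on $[i-2]$. Thus $T_1(u)=\dots=T_{i-1}(u)=0$, and so $u(1)=\dots=u(i-1)=0$. If $i\ge2$ it follows that $u'(i-1)=u(i-1)+u(i)=u(i)$. Let $\gamma_s$ be the coefficient of $u(s)$ in $T_s$, with $\gamma_0=0$. The equation for $s=i-1$ now reads $\gamma_{i-1}u(i)=\gamma_iu(i)$. Since $\gamma_1,\gamma_2,\dots$ alternate between $1$ and $\beta$, we get $u(i)=0$, a contradiction.

\emph{Case 2: $i_L=i+Lr$.} Then $i\le r$ and $i_a=i+ar$ for all $a$. By \eqref{eq:shift} we have $u(ar)=c_L(ar)-c_0(ar)$ for $a\in[L]$, so the check with $s=0$ gives
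$$0=\sigma_0(u)=\sum_{a=1}^L\sigma_0(d_a).$$
By \eqref{eq:short} exactly one term is nonzero: the first if $i<r$, and the last if $i=r$. This is again a contradiction.
\end{proof}

Over $\F_2$, codewords of weight one make longer codes possible. The next construction extends the example in \cite[Remark 9]{vht}, which is the case $r=1$.

\begin{construction}\label{con:two}
Let $r\ge1$ and $n=L(r+1)-1$. Then
$$\C=\Big\{c\in\F_2^n\ \Big|\ \sum_{j\equiv s\ (\mathrm{mod}\ r+1)}c(j)=0\text{ for all }s\in[r]\Big\}$$
is a $(1,L)$-burst list decodable code of redundancy $r$ and dimension $(L-1)(r+1)$. This dimension exceeds $Lr$ when $L\ge r+2$.
\end{construction}
\begin{proof}
Suppose that distinct codewords $c_0,\dots,c_L$ lie in the list of $y$. Let $i_a$ be the smallest position with $c_a^{(i_a)}=y$, and order the codewords so that $i_0\le\dots\le i_L$. If $i_a>1$, minimality gives $c_a(i_a)\ne y(i_a-1)$, which determines the binary word $c_a$. At most one codeword has $i_a=1$, since $e_1\notin\C$. So the $i_a$ strictly increase.

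The codeword $c_a-c_{a-1}$ is supported on $[i_{a-1},i_a]$, and its entry at $i_a$ is $c_a(i_a)-y(i_a-1)\ne0$. Either $r+1$ divides $i_a$, or this codeword has a second nonzero position congruent to $i_a$ modulo $r+1$. In both cases $[i_{a-1}+1,i_a]$ contains a multiple of $r+1$. These $L$ intervals are disjoint, but $[n]$ contains only $L-1$ such multiples.
\end{proof}

\begin{corollary}\label{cor:single}
For $k\ge1$, let $L_q(n,k)$ be the smallest list size with which some $[n,k]$ code over $\F_q$ is list decodable from one insdel error. If $q\ge3$ and $r=n-k\ge2$, then
$$L_q(n,k)=\Big\lceil\frac kr\Big\rceil.$$
If $q=2$ and $r\ge1$, then
$$\Big\lceil\frac{k+1}{r+1}\Big\rceil\le L_2(n,k)\le\Big\lceil\frac k{r+1}\Big\rceil+1.$$
\end{corollary}
\begin{proof}
Theorem \ref{thm:bound} with $t=1$ gives $k\le Lr$ for $q\ge3$, which is \cite[Theorem 7]{vht}, and $k\le Lr+L-1$ for $q=2$. For the upper bounds, take Construction \ref{con:q} or \ref{con:two} with the stated list size. This code has redundancy $r$ and length at least $n$. The words $c\in\F_q^n$ for which $(c,0,\dots,0)$ is a codeword form a code of dimension at least $k$, and its lists are no larger.
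\end{proof}

\section{Conclusion}
We determined the optimal asymptotic rate of linear codes for list decoding one burst of a given length, for every list size and every finite field. For a single error, $q\ge3$ and redundancy at least two, we found the exact optimum with explicit codes.

Three questions remain open. For $t\ge2$ our codes are in general not explicit, and their dimension may fall short of the bound by $O(L\log_qn+L)$. For binary codes, Corollary \ref{cor:single} leaves a gap of one. Finally, for bursts of length at most $\delta n$, Theorem \ref{thm:exist}(b) achieves rate $\frac{L}{L+1}(1-\delta)$, but we have not determined whether periodic codewords can improve on it.

\end{document}
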